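# How Far Smoothness-Aware Quantization Can Go: A Trace Lower Bound for All Protocols in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Safaryan and Richtárik (2022) showed that quantizers built from local smoothness matrices $\mathbf L_1,\dots,\mathbf L_n$ reduce the communication cost of distributed $\mu$-strongly convex optimization. We ask how much more can be saved in the interpolation regime, where the local losses share a minimizer. We allow arbitrary interactive protocols with unlimited local computation, shared randomness and a free downlink.

If all nodes have the same smoothness matrix $\mathbf L$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, we prove that reaching constant accuracy takes $\Omega(\sum_j\min\{j,n,\lambda_j/\mu\})$ bits. With a matching method, this gives the complexity $\Theta(\operatorname{tr}\mathbf L/\mu)$ whenever $\lambda_1/\mu$ is at most both $n$ and the effective rank of $\mathbf L$. In this range, acceleration, error feedback and local training can save only a constant factor.

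Two consequences follow. Under the heterogeneity conditions of Wang et al., their speedup factor $\min(n,d)$ can be raised to $nd$, which is optimal over an explicit range of condition numbers. If the matrices are private and their transmission is counted, a saving of a factor $\min(n,d)$ can disappear entirely, however they are encoded or learned.

## 1 Introduction

The cost of distributed training is often dominated by the messages that the nodes send to the server. Most bounds on this cost concern one method combined with one compressor. Deciding whether such a bound can be improved requires a lower bound that also covers methods which do not send gradients at all.

**1.1. Distributed training under interpolation.** We study the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where node $i$ holds a convex loss $f_i$ and $f$ is $\mu$-strongly convex. In the *interpolation regime*, the solution $x^*$ minimizes every $f_i$. Distributed compressed gradient descent (DCGD) then converges linearly to $x^*$.

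**1.2. From smoothness matrices to their traces.** Safaryan et al. (2021) proposed adapting compression to the following notion.

**Definition 1 (Matrix smoothness).** For $\mathbf L\succeq0$, a differentiable function $g$ is $\mathbf L$-smooth if, for all $x,h$,
$$g(x+h)\le g(x)+\langle\nabla g(x),h\rangle+\tfrac12h^\top\mathbf Lh.$$

Let $f_i$ be $\mathbf L_i$-smooth, and write $L_i=\lambda_{\max}(\mathbf L_i)$ and $L_{\max}=\max_iL_i$. Set

$$\kappa=\frac{L_{\max}}\mu,\qquad \tau=\frac1{n\mu}\sum_{i=1}^n\operatorname{tr}\mathbf L_i,\qquad \nu=\frac{\sum_iL_i}{L_{\max}},\qquad \nu_1=\max_i\frac{\operatorname{tr}\mathbf L_i}{\max_j(\mathbf L_i)_{jj}}.$$

Wang et al. (2022) combine the method DCGD+ with a quantizer that has its own step for each coordinate. Suppose that each message has a budget of $\beta$ bits and that $f$ has smoothness constant $L$. Under an assumption on the encoding, their analysis bounds the total number of bits by

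$$\mathcal O\Big(\frac{n\beta L+\max_i\operatorname{tr}\mathbf L_i}{\mu}\log\frac1\varepsilon\Big). \tag{2}$$

For $\nu,\nu_1=\mathcal O(1)$, their Theorem 5 gives $(1+d/n)\kappa$ bits up to logarithms. This is $\min(n,d)$ times smaller than the baseline bound $d\kappa$ for DCGD. The matrices are uploaded before training.

**1.3. Earlier lower bounds.** Safaryan et al. (2022) and Albasyoni et al. (2020) bound the cost of compressing a single vector. He et al. (2023) bound the total cost for a restricted class of methods supplied with worst-case compressors. Novoselov et al. (2026) bound rounds and oracle calls under interpolation, with messages of unlimited size.

For unrestricted protocols, Tsitsiklis and Luo (1987) proved the bound $\Omega(d\log\frac1\varepsilon)$. Korhonen and Alistarh (2021) gained a factor $n$ for point-to-point communication and losses with different minimizers. They left open both the broadcast model and the dependence on the condition number. Vempala et al. (2020) and Ghadiri et al. (2024) treat linear systems and regression in terms of the dimension, the number of nodes and the numerical precision.

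Technically, the closest results are the blackboard bounds for noisy estimation of Braverman et al. (2016) and Barnes et al. (2020). They require bounded likelihood ratios or regular score functions. These conditions fail in our setting, because interpolation and strong convexity force the data to determine $x^*$ exactly. Exact or nearly exact observations have been handled for one-pass learners with bounded memory (Sharan et al., 2019; Dagan et al., 2019; OpenAI, 2026). A node, however, may return to its data any number of times.

*Is the trace in (2) a cost of unbiased quantization and unaccelerated gradient steps, or must every protocol pay it?*

**Table 1.** Total uplink bits at constant accuracy, up to constant factors. At accuracy $\varepsilon$, the upper bounds gain a factor $\log\frac1\varepsilon$. The last two rows are worst cases over the stated class.

| Setting | Bound in Wang et al. | Upper bound here | Lower bound for all protocols |
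|---|---|---|---|
| Any common $\mathbf L$ with $\kappa\le\min(n,\operatorname{tr}\mathbf L/\lambda_1)$ | $n\beta\kappa+\operatorname{tr}\mathbf L/\mu$ | $\operatorname{tr}\mathbf L/\mu$ | $\operatorname{tr}\mathbf L/\mu$ (Corollary 1) |
| $\nu,\nu_1\le2$ and $nd\le\kappa\le nd\min(n,d)$ | $(1+d/n)\kappa$ | $\kappa/n$ | $\kappa/n$ (Theorem 4) |
| Private matrices, $\tau=\mathcal O(d)$, $\kappa\le\min(n,d)$ | $d\kappa$ (baseline) | $d\kappa$ | $d\kappa$ (Theorem 5) |

## 2 Summary of Contributions

**2.1. A lower bound for every smoothness matrix.** Our main result, Theorem 3, is the bound $\Omega(\sum_j\min\{j,n,\lambda_j/\mu\})$, with an absolute constant and no logarithmic loss. For scalar smoothness it reads $\Omega(d\min\{\kappa,n,d\})$. To our knowledge, it is the first lower bound for unrestricted protocols under interpolation that grows linearly with the condition number.

**2.2. A matching method.** A variant of DCGD+ with importance sampling uses $\mathcal O(\tau\log\frac1\varepsilon)$ bits for arbitrary matrices $\mathbf L_i$ (Theorem 1). It needs no assumption on the encoding.

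**2.3. The optimal speedup factor.** Under the hypotheses of Theorem 5 of Wang et al., their bound can be divided by $n+d$. For $nd\le\kappa\le nd\min(n,d)$, no further improvement is possible at constant accuracy (Theorem 4).

**2.4. The cost of the matrices.** There are problems that need $\Theta(d)$ bits when the matrices are public and $\Theta(d\min(n,d))$ bits when they are private (Theorem 5). This limits every scheme for compressing the matrices or learning them during training.

## 3 Protocols and an Upper Bound

Throughout, $\log$ is the natural logarithm, and $c,C$ denote positive absolute constants that may change between statements.

**Assumption 1 (Matrix smoothness).** Each $f_i$ is convex and $\mathbf L_i$-smooth.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex.

**Assumption 3 (Interpolation).** The solution satisfies $\|x^*\|\le1$ and $\nabla f_i(x^*)=0$ for all $i$.

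Such losses exist exactly when $\frac1n\sum_i\mathbf L_i\succeq\mu\mathbf I$, which we always suppose. In particular, $\tau\ge d$.

**3.1. Communication model.** Unless stated otherwise, all parties know $\mu$ and $\mathbf L_1,\dots,\mathbf L_n$ for free.

**Definition 2 (Protocol).** At each step, a shared random string and the previous bits select a node. That node sends one bit, which is an arbitrary measurable function of its loss, its private coins and the public information. Everyone sees the bit. After $B$ steps the server outputs $\hat x$.

We write $\mathsf C_\varepsilon$ for the least $B$ such that some protocol achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

The nodes can compute anything the server could tell them, so this model includes an unlimited free downlink.

**3.2. DCGD+ with one quantized number per step.** Write $\mathbf L_i=\mathbf M_i\mathbf M_i^\top$, where $\mathbf M_i\in\mathbb R^{d\times d}$ has orthogonal columns. The method below combines the preconditioning of DCGD+ with importance sampling (Needell et al., 2016) and shared random directions (Yue et al., 2023).

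**Algorithm 1.** Put $x^0=0$, $p_i=\operatorname{tr}\mathbf L_i/(n\mu\tau)$ and $\rho_t=(1-\frac1{4\tau})^t$. For $t=0,1,\dots$:

1. Using shared randomness, draw $i$ with probability $p_i$ and draw a uniform $u\in\{\pm1\}^d$. Set $h=\sqrt{np_i\mu\rho_t}$.
2. Node $i$ rounds $\langle u,\mathbf M_i^\dagger\nabla f_i(x^t)\rangle/h$ without bias to an adjacent integer $m$. It sends the sign of $m$, then $|m|$ in unary.
3. The server sets $g^t=\frac{mh}{np_i}\mathbf M_iu$ and $x^{t+1}=x^t-g^t/(2\mu\tau)$.

**Theorem 1.** For all $\mathbf L_1,\dots,\mathbf L_n$ and $\varepsilon\le1/2$, Algorithm 1 gives $\mathsf C_\varepsilon\le C\tau\log\frac1\varepsilon$.

The bound has no term that grows with $n$. Lower bounds of order $nd$ for losses with different minimizers therefore cannot carry over to interpolation.

## 4 A Lower Bound for All Protocols

**4.1. A regression game.** Our hard instances are built from a game with three absolute constants: an integer $C_0$, a small $s>0$ and a large $r_0$. Call an $r\times k$ matrix $A$ *regular* if $\|AA^\top/k-\mathbf I\|_{\rm op}\le s^4$.

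**Definition 3 (The game $\mathcal G(k,N)$).** Let $r=C_0k/N$ be an integer with $r_0\le r\le k/r_0$. Draw $X$ uniformly from the unit ball of $\mathbb R^k$. Given $X$, player $p\in\{1,\dots,N\}$ independently receives

$$Z_p=(A_p,y_p),\qquad y_p=A_pX+s\xi_p.$$

Here $A_p$ is a standard Gaussian $r\times k$ matrix conditioned to be regular, and $\xi_p$ is an independent uniform element of $\{\pm1\}^r$. The goal is to estimate $X$.

To an input $(A,y)$ with rows $a_l$ we attach the loss

$$F_{(A,y)}(x)=\frac12\sum_{l=1}^r\big(|a_l^\top x-y_l|-s\big)_+^2. \tag{3}$$

Every such loss vanishes at $X$. Moreover, $X$ lies on the boundary of each slab $|a_l^\top x-y_l|\le s$, which makes the sum of the losses strongly convex with high probability. A player knows its slabs but does not know which side of each contains $X$.

**Theorem 2.** Consider a private-coin protocol for $\mathcal G(k,N)$ with a $B$-bit transcript $\Pi$ and an estimate $\hat X(\Pi)$. With $Z=(Z_1,\dots,Z_N)$,

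$$\Pr\Big(\|\hat X-X\|\le\frac1{10}\Big)\le C(B+1)e^{-ck}+C\,\frac{I(Z;\Pi\mid X)}{kN}.$$

Thus the average player must reveal $\Omega(k)$ bits, although the answer itself can be written with $\mathcal O(k)$ bits.

The proof follows the transcript until it first confines $X$ to an exponentially small set. We show that such a partial transcript, if it reveals little information, is exponentially more likely under one fixed reference distribution of the inputs. The reference probabilities sum to at most one, so these partial transcripts almost never occur.

**4.2. From the game to an arbitrary spectrum.** We place one game on each dyadic block of eigenvalues, with a number of players proportional to the condition number of that block, capped by its dimension and the number of nodes. The players are nested groups of nodes, which makes the information costs add up.

**Theorem 3 (Main result).** Let $\mathbf L\succeq\mu\mathbf I$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Suppose that $\mathbf L_i\succeq w_i\mathbf L$, where the weights $w_i\ge0$ have mean one, and put $n_w=n/\max_iw_i$. Then, for every $\varepsilon\le1/20$,

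$$\mathsf C_\varepsilon\ \ge\ c\sum_{j=1}^d\min\Big\{j,\ n_w,\ \frac{\lambda_j}\mu\Big\}.$$

If $\mathbf L_i=w_i\mathbf L$, then $n_w=\nu$. For a common matrix, $n_w=n$.

**Corollary 1.** Let $\mathbf L_i=w_i\mathbf L$ as above, and suppose that $\lambda_1/\mu\le\min\{\nu,\operatorname{tr}\mathbf L/\lambda_1\}$. Then, for $\varepsilon\le1/20$,

$$c\,\frac{\operatorname{tr}\mathbf L}\mu\ \le\ \mathsf C_\varepsilon\ \le\ C\,\frac{\operatorname{tr}\mathbf L}\mu\log\frac1\varepsilon.$$

For a common matrix, the hypothesis holds for *every* $\mathbf L$ with $\kappa\le\min(n,\sqrt d)$. For multiples of the identity it holds up to $\kappa=\min(n,d)$. Under this hypothesis, the bound (2) for a common matrix is optimal at constant accuracy whenever $n\beta L\le\operatorname{tr}\mathbf L$.

Some condition relating $\kappa$ to $n$ is necessary. In high dimension, accelerated DIANA sends $\widetilde{\mathcal O}(nd+d\sqrt{n\kappa})$ numbers (He et al., 2023), which is less than $d\kappa$ for $\kappa\gg n$.

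## 5 Consequences for Smoothness-Aware Quantization

**5.1. The optimal speedup factor.** Since $\operatorname{tr}\mathbf L_i\le\nu_1L_i$, we have

$$d\le\tau\le\nu\nu_1\kappa/n. \tag{4}$$

The hypothesis $\nu,\nu_1=\mathcal O(1)$ therefore forces $\kappa=\Omega(nd)$. The range in the next theorem starts at this smallest possible order.

**Theorem 4.** Let $\varepsilon\le1/20$. If $\nu,\nu_1=\mathcal O(1)$, then $\mathsf C_\varepsilon=\mathcal O(\frac\kappa n\log\frac1\varepsilon)$. Conversely, whenever $nd\le\kappa\le nd\min(n,d)$, there are diagonal matrices with this value of $\kappa$ and with $\nu,\nu_1\le2$ for which $\mathsf C_\varepsilon\ge c\kappa/n$.

Measured against the baseline bound $d\kappa$ at constant accuracy, the best speedup that can be guaranteed in this range is $\Theta(nd)$.

**5.2. Private smoothness matrices.** Wang et al. suggest replacing the initial upload by a low-rank approximation, or estimating the matrices from gradients. To cover all such schemes, suppose that only node $i$ knows $\mathbf L_i$ and that every bit is counted.

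**Theorem 5.** Let $1\le\kappa\le\min(n,d)$ and $\varepsilon=1/20$. Consider all instances with $\mathbf L_i\preceq\kappa\mu\mathbf I$ and $\operatorname{tr}\mathbf L_i\le5C_0\mu d$ for every $i$. Their worst-case complexity is $\Theta(d)$ if the matrices are public and $\Theta(d\kappa)$ if they are private.

With private matrices, the bound on the traces is thus of no use: the complexity is the same as under scalar smoothness alone.

## References

- A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik (2020). Optimal gradient compression for distributed and federated learning. arXiv:2010.03246.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- B. Barak, M. Braverman, X. Chen, A. Rao (2010). How to compress interactive communication. *STOC*.
- L. P. Barnes, Y. Han, A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
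- S. Bobkov, I. Gentil, M. Ledoux (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*
- C. Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Y. Dagan, G. Kur, O. Shamir (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
- Y. He, X. Huang, K. Yuan (2023). Unbiased compression saves communication in distributed optimization: when and how much? *NeurIPS*.
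- J. H. Korhonen, D. Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*; arXiv:2010.08222.
- P. Mattila (1975). Hausdorff dimension, orthogonal projections and intersections with planes. *Ann. Acad. Sci. Fenn.*
- D. Needell, N. Srebro, R. Ward (2016). Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.*
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov (2026). The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- M. Safaryan, F. Hanzely, P. Richtárik (2021). Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. arXiv:2102.07245.
- M. Safaryan, E. Shulgin, P. Richtárik (2022). Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*.
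- V. Sharan, A. Sidford, G. Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- J. Tsitsiklis, Z.-Q. Luo (1987). Communication complexity of convex optimization. *J. Complexity*.
- V. Vapnik, A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*
- S. Vempala, R. Wang, D. Woodruff (2020). The communication complexity of optimization. *SODA*.
- B. Wang, M. Safaryan, P. Richtárik (2022). Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. *NeurIPS*; arXiv:2106.03524.
- P. Yue et al. (2023). CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint.

# Appendix

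## A Conclusions and Limitations

### A.1 Technical contributions

The new ingredients are the hard instance, the comparison inequality of Proposition 1, and its use at an intermediate point of an interactive protocol. Several of the tools have predecessors.

- Lemma 2 expands a projection moment into independent copies and bounds a Gram determinant through the masses of small balls. This method comes from Mattila (1975), Sharan et al. (2019) and, in the form closest to ours, OpenAI (2026). We need a sharper version that recovers the Gaussian profile with an arbitrarily small loss per row.
- Lemma 3 is a reverse hypercontractive inequality in the sense of Borell (1982). Its proof is in the spirit of Bobkov et al. (2001).
- The addition of information costs follows Bar-Yossef et al. (2004) and Barak et al. (2010).

### A.2 Limitations

- Our bounds match at constant accuracy. For small $\varepsilon$ they differ by a factor $\log\frac1\varepsilon$. In particular, Theorem 5 does not rule out amortizing the upload over a long run.
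- The lower bound never exceeds $d\min(n,d)$. We do not determine the complexity for larger traces, or for every family of non-proportional matrices.
- The hard losses are piecewise quadratic generalized linear models. The proof does not cover least squares, because it uses $s>0$.
- The lower bounds remain valid without interpolation, which is the setting of DIANA+. We do not claim that they are tight there.

## B Proofs for Section 3: Protocols and an Upper Bound

**Proof of Theorem 1.** Minimize the inequality of Definition 1 over $h$ and use $f_i\ge f_i(x^*)$. This gives $\nabla f_i(x)\in\operatorname{range}\mathbf L_i$ and

$$\|\mathbf M_i^\dagger\nabla f_i(x)\|^2\le2\big(f_i(x)-f_i(x^*)\big)\le2\langle\nabla f_i(x),x-x^*\rangle. \tag{5}$$

In particular, $\mathbb E[g^t\mid x^t]=\nabla f(x^t)$.

Put $e_t=\mathbb E\|x^t-x^*\|^2$ and $D_t=\mathbb E\langle\nabla f(x^t),x^t-x^*\rangle$, so that $D_t\ge\mu e_t$. We have $\|\mathbf M_iu\|^2=\operatorname{tr}\mathbf L_i=np_i\mu\tau$, and rounding adds variance at most $1/4$ to $m$. Hence (5) gives $\mathbb E\|g^t\|^2\le\mu\tau(2D_t+\mu\rho_t/4)$, and therefore

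$$e_{t+1}\le e_t-\frac{D_t}{2\mu\tau}+\frac{\rho_t}{16\tau}. \tag{6}$$

By induction, $e_t\le\rho_t$. Dividing (6) by $\rho_t$ then gives

$$\frac{D_t}{\mu\rho_t}\le2\tau\Big(\frac{e_t}{\rho_t}-\frac{e_{t+1}}{\rho_{t+1}}\Big)+1.$$

Rounding a number $a$ produces a message of $|m|+2\le4+a^2$ bits. By (5), step $t$ thus costs at most $4+2D_t/(\mu\rho_t)$ bits in expectation. Summing, $T$ steps cost at most $6T+4\tau$ bits in expectation.

Take $T=\lceil4\tau\log(6/\varepsilon^2)\rceil$, and abort if the cost exceeds $6(6T+4\tau)$. By Markov's inequality, an abort and an error above $\varepsilon$ each have probability at most $1/6$. ∎

## C Proofs for Section 4: A Lower Bound for All Protocols

We fix $C_0$ first, then a small $s$, and finally a large $r_0$ and a small $\eta>0$. Put $\delta=s^4$. In Sections C.2–C.4, the constants hidden in $\mathcal O(\cdot)$ may depend on $C_0$, but **not** on $s$, $r_0$ or $\eta$.

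Let $\mathbb B$ be the unit ball of $\mathbb R^k$, and normalize volume so that $\operatorname{vol}\mathbb B=1$. For a law $P$, write $P\phi=\int\phi\,dP$. We use four standard facts.

- **(F1)** With probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $r\times k$ matrix with $r\le k$ lie within $\sqrt r+u$ of $\sqrt k$ (Davidson and Szarek, 2001).
- **(F2)** For a class of sets of VC dimension $V$ and at least $C(V+u)$ i.i.d. samples, with probability at least $1-e^{-u}$ all empirical frequencies are within $1/20$ of their means (Vapnik and Chervonenkis, 1971).
- **(F3)** If $\gamma=\mathcal N(z,T\mathbf I)$, then $W_2^2(\gamma',\gamma)\le2T\,\mathrm{KL}(\gamma'\|\gamma)$ for every law $\gamma'$ (Talagrand, 1996).
- **(F4)** The Gibbs variational inequality: $\log Pe^g\ge P'g-\mathrm{KL}(P'\|P)$.

For large $r_0$, (F1) shows that a Gaussian matrix is irregular with probability at most $2e^{-\delta^2k/72}\le1/2$.

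### C.1 The hard losses

**Lemma 1.** The loss (3) is convex and $A^\top A$-smooth. In $\mathcal G(k,N)$, every $F_{Z_p}$ is minimized at $X$ and $A_p^\top A_p\preceq2k\mathbf I$. If $C_0$ is large enough, then $\sum_pF_{Z_p}$ is $k$-strongly convex with probability at least $1-Ce^{-ck}$.

*Proof.* Only the last claim needs an argument. Index all $m=C_0k$ rows by $l$, and put $b_l=-\xi_la_l$. Then

$$\sum_pF_{Z_p}(X+u)=\frac12\sum_l(b_l^\top u)_+^2+\frac12\sum_l(-b_l^\top u-2s)_+^2.$$

The second sum is convex, so it suffices to treat the first.

Drop the conditioning on regularity. This changes probabilities by at most $2Ne^{-\delta^2k/72}$ and makes the $b_l$ independent standard Gaussian vectors. The sets
$$\{b:\ b^\top u>0,\ |b^\top v|\ge1/2\},\qquad u\ne0,\ \|v\|=1,$$
form a class of VC dimension $\mathcal O(k)$. By symmetry, each has Gaussian measure $\frac12\Pr(|\mathcal N(0,1)|\ge\frac12)>0.3$. By (F2), with probability at least $1-e^{-k}$ each contains at least $m/4$ of the $b_l$. The required size of $C_0$ does not depend on $s$.

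On a line with unit direction $v$, the first sum is $C^1$ and piecewise quadratic. Outside finitely many points, its second derivative is
$$\sum_l\mathbf 1\{b_l^\top u>0\}(b_l^\top v)^2\ge m/16.$$
This is at least $k$ for $C_0\ge16$. ∎

### C.2 Projections of diffuse distributions

On $\mathbb R^r$, let $\varphi_v$ be the density of $\mathcal N(0,v\mathbf I)$, and define

$$\ell_\sigma(y)=(2\pi\sigma^2)^{-r/2}\exp\big(r/2-\sqrt r\,\|y\|/\sigma\big).$$

Then $\ell_\sigma\ge\varphi_{\sigma^2}$. By Stirling's formula, $\int\ell_\sigma=2\big(\frac e{2r}\big)^{r/2}\Gamma(r)/\Gamma(r/2)\le2$.

**Lemma 2.** There is $c_\delta>0$ with the following property. Let $U\in\mathbb B$ have a bounded density, and suppose that
$$\Pr(\|U-w\|\le u)\le u^{\delta k}\quad\text{for all }w\in\mathbb R^k,\ u>0.$$
Let $q\ge2$ be an integer with $qr\le c_\delta k$. Let $A$ be an independent, unconditioned standard Gaussian $r\times k$ matrix, and let $h_A$ be the density of $AU$ given $A$. Then, for almost every $y$,

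$$\big(\mathbb E_Ah_A(y)^q\big)^{1/q}\le2e^{\delta r}\big(\varphi_{1+\delta}(y)+e^{-9r}\ell_1(y)\big).$$

*Proof.* Put $D=\delta k$. Choose $c_\delta$ so that $576qr\le\delta D$ and $8q\log(6/\sqrt\delta)\le\delta D$. Let $U_1,\dots,U_q$ be independent copies of $U$, with Gram matrix $\mathbf G$ and partial sums $S_j$.

*The determinant.* Let $V$ be a subspace of dimension less than $q$, and let $u\le1$. The unit ball of $V$ has a $(u\sqrt\delta/2)$-net with at most $(6/(u\sqrt\delta))^q$ points. Balls of radius $u\sqrt{1+\delta/4}$ around these points cover $\{x\in\mathbb B:\operatorname{dist}(x,V)\le u\}$. Hence

$$\Pr(\operatorname{dist}(U,V)\le u)\le(6/\sqrt\delta)^qe^{\delta D/8}u^{D-q}\le e^{\delta D/4}u^{D/2}.$$

Thus $-\log\operatorname{dist}(U,V)$ is stochastically dominated by $\delta/2$ plus an exponential variable of rate $D/2$. Consequently,
$$\mathbb E\operatorname{dist}(U,V)^{-2r}\le\frac{e^{\delta r}}{1-4r/D}\le2e^{\delta r}.$$
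The determinant of $\mathbf G$ is the product of the squared distances from each $U_j$ to the span of its predecessors. Therefore

$$\mathbb E(\det\mathbf G)^{-r}\le(2e^{\delta r})^q. \tag{7}$$

*The sum.* For a unit vector $n_0$ and $0\le u\le1$, the cap $\{x\in\mathbb B:\langle n_0,x\rangle\ge u\}$ lies in a ball of radius $\sqrt{1-u^2}$. It has probability at most $e^{-Du^2/2}$, so $\mathbb Ee^{D\langle n_0,U\rangle_+^2/4}\le2$. It follows that $\mathbb Ee^{\langle w,U\rangle}\le2e^{\|w\|^2/D}$ for all $w$. For $\theta\ge0$ this gives

$$\mathbb E\big[e^{\theta\|S_j\|^2}\mid S_{j-1}\big]\le2e^\theta e^{(\theta+4\theta^2/D)\|S_{j-1}\|^2}.$$

Let $0\le b\le6\sqrt r$, and iterate this inequality starting from $\theta=b^2$. While $\theta\le2b^2$, each step raises it by at most $16b^4/D\le\delta b^2/q$. So $\theta$ never exceeds $(1+\delta)b^2$, and

$$\mathbb Ee^{b^2\|S_q\|^2}\le2^qe^{(1+\delta)qb^2}. \tag{8}$$

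*The moment.* Given the $U_j$, the density of $(AU_1,\dots,AU_q)$ at $(y,\dots,y)$ is

$$(2\pi)^{-qr/2}(\det\mathbf G)^{-r/2}\exp\big(-\tfrac12\|y\|^2\,\mathbf 1^\top\mathbf G^{-1}\mathbf 1\big).$$

For almost every $y$, the expectation of this expression bounds $\mathbb E_Ah_A(y)^q$. To see this, replace $h_A(y)$ by its average over a small ball, expand the $q$-th power, and let the radius tend to zero. Lebesgue differentiation and Fatou's lemma apply on one side. Dominated convergence, justified by (7), applies on the other.

Now $\frac12\|y\|^2\mathbf 1^\top\mathbf G^{-1}\mathbf 1\ge qb\|y\|-\frac12b^2\|S_q\|^2$. Cauchy–Schwarz, (7) and (8) yield

$$\big(\mathbb E_Ah_A(y)^q\big)^{1/q}\le2e^{\delta r/2}(2\pi)^{-r/2}\exp\big(-b\|y\|+\tfrac12(1+\delta)b^2\big).$$

If $\|y\|\le6(1+\delta)\sqrt r$, take $b=\|y\|/(1+\delta)$ to obtain the Gaussian term. Otherwise take $b=6\sqrt r$. The exponent is then at most $-3\sqrt r\|y\|\le-9r-\sqrt r\|y\|$, which gives the second term. ∎

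### C.3 A reverse hypercontractive inequality

Let $\chi$ be the probability density proportional to $\ell_{s/2}+\ell_1$. Then $\chi\ge\frac14(\ell_{s/2}+\ell_1)$, and $\log\chi$ is $M$-Lipschitz with $M=2\sqrt r/s$.

Let $\widetilde P_x$ be the law of $(A,Ax+\zeta)$, where $A$ is an unconditioned standard Gaussian matrix and $\zeta\sim\chi$ is independent of $A$.

**Lemma 3.** Let $\gamma=\mathcal N(z,T\mathbf I)$ and $a=1/(1+M^2T)$. For every measurable $\phi$ with values in $[0,1]$,

$$\int\log(\widetilde P_x\phi)\,d\gamma(x)\ \ge\ \frac1a\log\int\widetilde P_x(\phi^a)\,d\gamma(x).$$

*Proof.* We may assume that $\phi$ is not zero almost everywhere. Then $J(x,u)=\widetilde P_x(\phi^u)$ is positive and $C^1$ for $u>0$. Put $\Phi=u^{-1}\log J$. Let $K$ be the divergence from $\widetilde P_x$ of the tilted law $\phi^u\widetilde P_x/J$. Differentiation gives $\partial_u\Phi=K/u^2$.

The gradient $\nabla_x\log J$ is the mean of $-A^\top\nabla\log\chi(\zeta)$ under the tilted law. Under $\widetilde P_x$ and given $\zeta$, the component of this vector along any unit direction is a centered Gaussian of variance at most $M^2$. By (F4), $\|\nabla_x\log J\|^2\le2M^2K$. Equivalently,
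$$\|\nabla_x\Phi\|^2\le2M^2\,\partial_u\Phi.$$

Along the segment from $(x',a)$ to $(x,1)$, the derivative of $\Phi$ is therefore at least

$$(1-a)\,\partial_u\Phi-M\|x-x'\|\sqrt{2\,\partial_u\Phi}\ \ge\ -\frac{M^2\|x-x'\|^2}{2(1-a)}=-\frac{\|x-x'\|^2}{2aT}.$$

Let $\gamma'$ have density proportional to $J(\cdot,a)$ with respect to $\gamma$. Couple $x\sim\gamma$ and $x'\sim\gamma'$ as in (F3). Then

$$\mathbb E\Phi(x,1)\ge\mathbb E\Phi(x',a)-\frac1a\mathrm{KL}(\gamma'\|\gamma)=\frac1a\log\int J(x,a)\,d\gamma(x).\qquad∎$$

### C.4 The comparison inequality

Let $P_x$ be the law of one player's input in the game, given $X=x$. When $P_x\phi>0$, put

$$K_x(\phi)=\mathrm{KL}\Big(\frac{\phi P_x}{P_x\phi}\,\Big\|\,P_x\Big).$$

The reference law for all $N$ inputs is

$$Q=\int\widetilde P_x^{\otimes N}\,d\gamma_0(x),\qquad\gamma_0=\mathcal N\Big(0,\frac{\alpha_0}k\mathbf I\Big),\qquad\alpha_0=1+\tfrac34s^2.$$

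Passing to $Q$ moves part of the variance of the signs $s\xi$ into the unknown vector. We will see that this gains order $s^2k$ in entropy and costs only order $s^4k$.

**Proposition 1.** Let $\phi_1,\dots,\phi_N$ take values in $[0,1]$ and vanish on irregular matrices. Let $E\subseteq\mathbb B$ satisfy $e^{-3k}\le\operatorname{vol}E\le e^{-k}$. Suppose that, for all $x\in E$,

$$\prod_pP_x\phi_p\ge\Theta>0\qquad\text{and}\qquad\sum_pK_x(\phi_p)\le\eta kN.$$

Then $Q(\phi_1\otimes\dots\otimes\phi_N)\ge e^{s^2k}\,\Theta\operatorname{vol}E$.

*Proof.* Write $\operatorname{vol}E=\rho^k$, so that $e^{-3}\le\rho\le e^{-1}$.

**Step 1: a diffuse part of $E$.** Choose a ball $B(z,R)$ that maximizes
$$\frac{\operatorname{vol}(E\cap B(z,R))}{R^{\delta k}}.$$
This ratio is continuous, is at most $\min\{R^{(1-\delta)k},\rho^kR^{-\delta k}\}$, and vanishes for $\|z\|>R+1$. So the maximum is attained. It is at least $\rho^k$, the value for $\mathbb B$. We claim that

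$$R\ge\rho e^{-4\delta}\ge e^{-4},\qquad\|z\|^2+R^2\le1. \tag{9}$$

The first inequality follows from $R^{1-\delta}\ge\rho$. For the second, note that every $x\in\mathbb B\cap B(z,R)$ and $\lambda\in(0,1)$ satisfy

$$\begin{aligned}\|x-\lambda z\|^2&=\lambda\|x-z\|^2+(1-\lambda)\|x\|^2-\lambda(1-\lambda)\|z\|^2\\&\le R^2+(1-\lambda)(1-R^2-\lambda\|z\|^2).\end{aligned}$$

If $\|z\|^2+R^2>1$, taking $\lambda$ near one places $E\cap B(z,R)$ in a smaller ball. This contradicts maximality.

Let $Y$ be uniform on $E\cap B(z,R)$. By maximality, $U=(Y-z)/R$ satisfies the hypothesis of Lemma 2. Take $q=\lfloor c_\delta k/r\rfloor$, which is at least $2$ for large $r_0$, and put $q'=q/(q-1)$.

**Step 2: replacing the signs by smooth noise.** For unconditioned $A$, let $g_A$ be the density of $A(Y-z)+s\xi$ given $A$. Put $v=(1+\delta)R^2$. Lemma 2 and Minkowski's inequality give, for almost every $y$,

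$$\big(\mathbb E_Ag_A(y)^q\big)^{1/q}\le G(y):=2e^{\delta r}\,\mathbb E_\xi\big[\varphi_v(y-s\xi)+e^{-9r}\ell_R(y-s\xi)\big].$$

Let $u=s^2/v$. By (9), $u=\mathcal O(s^2)$, so $u\le1/2$ for small $s$. Applying $\cosh w\le e^{w^2/2}$ in each coordinate, we get

$$\mathbb E_\xi\varphi_v(y-s\xi)\le\Big(\frac{e^{-u}}{1-u}\Big)^{r/2}\varphi_{v'}(y)\le e^{\mathcal O(\delta r)}\varphi_{v'}(y),\qquad v'=\frac v{1-u}.$$

Since $e^{-4}\le R\le1$, we also have $\ell_R(y-s\xi)\le e^{5r}\ell_1(y)$.

Set $\alpha=(v'-s^2/4)/(1-\delta)$ and $\gamma=\mathcal N(z,\frac\alpha k\mathbf I)$. Then

$$R^2+\tfrac34s^2\le\alpha\le R^2+\tfrac34s^2+\mathcal O(\delta)\le2. \tag{10}$$

Let $\overline P=\int\widetilde P_x\,d\gamma(x)$. Under $\overline P$ and given $A$, the vector $y-Az$ has density $W_A=\chi*\mathcal N(0,\Sigma_A)$, where $\Sigma_A=\frac\alpha kAA^\top$.

For regular $A$,
$$(v'-s^2/4)\mathbf I\preceq\Sigma_A\preceq\frac{1+\delta}{1-\delta}(v'-s^2/4)\mathbf I\preceq4\mathbf I.$$
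Hence $\ell_{s/2}*\mathcal N(0,\Sigma_A)\ge e^{-\mathcal O(\delta r)}\varphi_{v'}$. Since $\log\ell_1$ is $\sqrt r$-Lipschitz, Jensen's inequality gives $\ell_1*\mathcal N(0,\Sigma_A)\ge e^{-2r}\ell_1$. Taking $r_0\ge1/\delta$ to absorb numerical factors, we conclude that

$$G\le e^{\mathcal O(\delta r)}W_A\quad\text{for every regular }A. \tag{11}$$

In particular, $\int G\le e^{\mathcal O(\delta r)}$.

Let $\psi$ take values in $[0,1]$ and vanish on irregular matrices. Removing the conditioning on $A$ costs a factor at most $2$. Apply Hölder's inequality in $A$, then in $y$, and then use (11):

$$\begin{aligned}\mathbb E\,P_Y\psi&\le2\int\mathbb E_A\big[\psi(A,Az+y)\,g_A(y)\big]\,dy\\&\le2\Big(\int G\Big)^{1/q}\Big(\mathbb E_A\int\psi(A,Az+y)^{q'}G(y)\,dy\Big)^{1/q'}\\&\le e^{\mathcal O(\delta r)}\big(\overline P(\psi^{q'})\big)^{1/q'}.\end{aligned}\tag{12}$$

**Step 3: combining the players.** Take $a$ from Lemma 3 with $T=\alpha/k$, and put $\theta=a/q'$. Then $1/\theta-1\le C_sr/k$ for a constant $C_s$ that depends only on $s$. For large $r_0$ this gives $\theta\ge1/2$.

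By (F4) applied with the tilted law $\phi P_x/P_x\phi$,

$$\frac1\theta\log P_x(\phi^\theta)\ge\log P_x\phi-\Big(\frac1\theta-1\Big)K_x(\phi).$$

Use Lemma 3, then (12) with $\psi=\phi_p^\theta$, and then Jensen's inequality in $Y$:

$$\begin{aligned}\int\log(\widetilde P_x\phi_p)\,d\gamma&\ge\frac1a\log\overline P(\phi_p^a)\ge\frac1\theta\log\mathbb E\,P_Y(\phi_p^\theta)-\mathcal O(\delta r)\\&\ge\mathbb E\log P_Y\phi_p-\frac{C_sr}k\,\mathbb EK_Y(\phi_p)-\mathcal O(\delta r).\end{aligned}$$

Sum over $p$, recalling that $Nr=C_0k$ and $Y\in E$. By (F4),

$$\log Q(\phi_1\otimes\dots\otimes\phi_N)\ge\log\Theta-C_sC_0\eta k-\mathcal O(\delta k)-\mathrm{KL}(\gamma\|\gamma_0). \tag{13}$$

**Step 4: the entropy gain.** By (9) and (10),
$$\|z\|^2+\alpha\le\alpha_0+\mathcal O(\delta),\qquad\alpha\ge e^{-8\delta}\big(\rho^2+\tfrac34s^2\big).$$
Therefore

$$\begin{aligned}\mathrm{KL}(\gamma\|\gamma_0)&=\frac k2\Big(\frac{\|z\|^2+\alpha}{\alpha_0}-1+\log\frac{\alpha_0}\alpha\Big)\\&\le-k\log\rho-\tfrac38(\rho^{-2}-1)s^2k+\mathcal O(\delta k)\\&\le-\log\operatorname{vol}E-2s^2k+\mathcal O(\delta k),\end{aligned}$$

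because $\frac38(e^2-1)>2$. Substitute this into (13). Since $\delta=s^4$, we can choose $s$ so that the terms $\mathcal O(\delta k)$ total at most $s^2k/2$. We then choose $\eta$ with $C_sC_0\eta\le s^2/2$. ∎

### C.5 Proof of Theorem 2: the regression game

Given the inputs, a transcript prefix $\pi$ has probability $\prod_p\phi_{p,\pi}(Z_p)$, where each factor takes values in $[0,1]$. Extend the players' rules arbitrarily to all pairs $(A,y)$, and then set every factor to zero on irregular matrices. For each length $t$,

$$\sum_{|\pi|=t}Q(\phi_{1,\pi}\otimes\dots\otimes\phi_{N,\pi})\le1. \tag{14}$$

Let $\Pi_t$ be the first $t$ bits. Define

$$P(\pi\mid x)=\prod_pP_x\phi_{p,\pi},\qquad P(\pi)=\mathbb E\,P(\pi\mid X),$$
$$\Lambda_t=\log\frac{P(\Pi_t\mid X)}{P(\Pi_t)},\qquad K(x,\pi)=\sum_pK_x(\phi_{p,\pi}).$$

Since $\Lambda_0=0$, a successful run falls under at least one of four cases.

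*Case 1: the run succeeds and $\Lambda_B\le k$.* For each transcript, the successful values of $X$ have volume at most $10^{-k}$. So this case has probability at most $(e/10)^k$.

*Case 2: $\Lambda_{t+1}-\Lambda_t>k$ for some $t$.* The new bit then had probability less than $e^{-k}$ given $\Pi_t$. So this case has probability at most $Be^{-k}$.

*Case 3: $K(X,\Pi_t)>\eta kN$ for some $t$.* The inputs are independent given $(X,\Pi_t)$. Hence $K(X,\Pi_t)$ is the divergence of their conditional law from $P_X^{\otimes N}$. By convexity of the divergence, it is a nonnegative submartingale, and its final mean is $I(Z;\Pi\mid X)$. By Doob's inequality, this case has probability at most $I(Z;\Pi\mid X)/(\eta kN)$.

*Case 4: $k<\Lambda_t\le2k$ and $K(X,\Pi_t)\le\eta kN$ for some $t$.* Fix $t$ and an integer $j\in[k,2k)$. For each prefix $\pi$ of length $t$ with $P(\pi)>0$, put

$$E_\pi=\Big\{x\in\mathbb B:\ e^j<\frac{P(\pi\mid x)}{P(\pi)}\le e^{j+1},\ \ K(x,\pi)\le\eta kN\Big\}.$$

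By Markov's inequality, $\operatorname{vol}E_\pi\le e^{-k}$. Also,

$$\Pr(X\in E_{\Pi_t})\le\sum_\pi e^{j+1}P(\pi)\operatorname{vol}E_\pi.$$

Prefixes with $\operatorname{vol}E_\pi<e^{-3k}$ contribute at most $e^{-k}$ to this sum. To the others, apply Proposition 1 with $\Theta=e^jP(\pi)$. By (14), they contribute at most $e^{1-s^2k}$. A union bound over $t$ and $j$ shows that this case has probability at most $Bk(e^{-k}+e^{1-s^2k})$.

Adding the four bounds proves the theorem. ∎

### C.6 Proof of Theorem 3: arbitrary spectra

It suffices to treat $\varepsilon=1/20$. Work in an eigenbasis of $\mathbf L$, put $m_j=\min\{j,n_w,\lambda_j/\mu\}$, and consider a successful $B$-bit protocol. We may assume $B\le d^2$, since otherwise there is nothing to prove.

First, $B\ge d$. Indeed, take $f_i(x)=\frac{w_i\mu}2\|x-x^*\|^2$ with $x^*$ uniform in the unit ball. Comparing volumes gives $2/3\le2^B20^{-d}$.

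**Step 1: the blocks.** For each power of two $k$ with $2k\le d$, let $J_k=\{k+1,\dots,2k\}$. If $2k\le j<4k$, then $m_j\le2m_{2k}$. Hence $\sum_jm_j\le1+4\sum_kkm_{2k}$.

Put $C_1=4r_0$, and let $C_2\ge2C_1C_0r_0$ be a sufficiently large constant. Call $k$ *active* if $m_{2k}\ge C_2$ and $k\ge C_2\log(2d)$. The inactive blocks contribute $\mathcal O(d+\log^2(2d))=\mathcal O(d)$ to the last sum.

For active $k$, let $N_k$ be the largest power of two not exceeding $m_{2k}/C_1$. Then $C_0r_0\le N_k\le k/(2r_0)$, so the game $\mathcal G(k,N_k)$ is defined. With $W=\sum_{k\text{ active}}kN_k$, we have

$$\sum_jm_j\le\mathcal O(d)+8C_1W.$$

It remains to prove $B\ge cW$ when $W>0$.

**Step 2: nested groups of nodes.** Partition $[0,1)$ into consecutive intervals of lengths $w_i/n$, omitting nodes with $w_i=0$. For a power of two $N\le n_w/2$, put node $i$ in group $p_N(i)=p$ if its interval starts in $[\frac{p-1}N,\frac pN)$. Every group satisfies

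$$\frac1n\sum_{i:\,p_N(i)=p}w_i\ge\frac1N-\frac1{n_w}\ge\frac1{2N}. \tag{15}$$

These partitions are nested as $N$ grows.

**Step 3: the instance.** For active $k$, draw independent games $(X_k,Z_k)$ from $\mathcal G(k,N_k)$, and put $b_k=kN_k/W$. Let $x_k$ denote the coordinates of $x$ in $J_k$, and let $x_{\rm rest}$ denote those outside all active blocks. Define

$$f_i(x)=w_i\mu\Big[\frac12\|x_{\rm rest}\|^2+\sum_{k\text{ active}}\frac{2N_k}k\,b_k\,F_{Z_{k,\,p_{N_k}(i)}}\Big(\frac{x_k}{\sqrt{b_k}}\Big)\Big],$$

and $f_i=0$ if $w_i=0$. We check the three assumptions using Lemma 1.

- The smoothness constant of $f_i$ on $J_k$ is at most $4w_i\mu N_k\le w_i\lambda_{2k}$. On the remaining coordinates it is $w_i\mu$. Hence $f_i$ is $w_i\mathbf L$-smooth, and so $\mathbf L_i$-smooth.
- By (15), $f$ is $\mu$-strongly convex except with probability $\sum_kCe^{-ck}$. This is at most $0.01$ for large $C_2$.
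- All $f_i$ are minimized at the point with $x_k^*=\sqrt{b_k}X_k$ and $x^*_{\rm rest}=0$. Its norm is at most one because $\sum_kb_k=1$.

Put $\hat X_k=\hat x_k/\sqrt{b_k}$. If $\|\hat x-x^*\|\le1/20$, then the blocks with $\|\hat X_k-X_k\|>1/10$ have total weight at most $1/4$. Thus

$$\sum_kb_k\Pr\big(\|\hat X_k-X_k\|\le\tfrac1{10}\big)\ge0.99\cdot\tfrac23\cdot\tfrac34>0.4. \tag{16}$$

Fix all coins of the protocol so that the left side of (16) still exceeds $0.4$.

**Step 4: adding the information costs.** Order the active blocks by increasing $N_k$, breaking ties arbitrarily, and denote this order by $\prec$. Let $X$ collect all the $X_k$, and put $I_k=I(Z_k;\Pi\mid X,Z_{\prec k})$. By the chain rule, $\sum_kI_k\le H(\Pi)\le B$.

Fix $k$. Condition on $Z_{\prec k}$ and on all $X_{k'}$ with $k'\ne k$. These variables are independent of $(X_k,Z_k)$.

Let player $p$ of $\mathcal G(k,N_k)$ simulate the nodes in group $p$. For a later block $k'$, each group of that block lies inside a single group of block $k$. Its input can therefore be sampled from $X_{k'}$ by a single player, using private coins. The result is a private-coin protocol for $\mathcal G(k,N_k)$ with the correct conditional law of $(X_k,Z_k,\Pi)$.

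Apply Theorem 2 and average over the conditioning. Since $B\le d^2$ and $k\ge C_2\log(2d)$, for large $C_2$ we obtain

$$\Pr\big(\|\hat X_k-X_k\|\le\tfrac1{10}\big)\le0.1+\frac{CI_k}{kN_k}.$$

Multiply by $b_k$ and sum over $k$. By (16), $0.3\le C\sum_kI_k/W\le CB/W$. ∎

### C.7 Proof of Corollary 1

Put $K=\lambda_1/\mu$. Here $\tau=\operatorname{tr}\mathbf L/\mu$, and the hypothesis says that $K\le n_w$ and $K^2\le\tau$. Hence

$$\sum_j\min\{j,n_w,\lambda_j/\mu\}\ge\tau-\sum_{j\ge1}(K-j)_+\ge\tau-K^2/2\ge\tau/2.$$

Apply Theorems 3 and 1. ∎

## D Proofs for Section 5: Consequences for Smoothness-Aware Quantization

### D.1 Proof of Theorem 4: the optimal speedup factor

The upper bound follows from (4) and Theorem 1.

For the lower bound, put $\lambda=\kappa\mu/(nd)$, so that $1\le\lambda/\mu\le\min(n,d)$. Take

$$\mathbf L_1=\lambda\operatorname{Diag}(nd,1,\dots,1),\qquad\mathbf L_i=\lambda\operatorname{Diag}(d,1,\dots,1)\quad(i\ge2).$$

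Then $L_{\max}=\kappa\mu$ and $\nu,\nu_1\le2$. Every $\mathbf L_i$ dominates $\lambda\mathbf I$. Theorem 3 with $\mathbf L=\lambda\mathbf I$ and $w_i=1$ gives

$$\mathsf C_\varepsilon\ge c\sum_{j=1}^d\min\{j,\lambda/\mu\}\ge\frac{cd\lambda}{2\mu}=\frac{c\kappa}{2n}.\qquad∎$$

### D.2 Proof of Theorem 5: private smoothness matrices

With public matrices, Theorem 1 gives $\mathcal O(d)$ bits. With private matrices, applying it to the common upper bound $\kappa\mu\mathbf I$ gives $\mathcal O(d\kappa)$ bits.

The volume argument of Section C.6, with $\mathbf L_i=\mu\mathbf I$, gives $B\ge d$ in both models. It remains to prove the private lower bound when $\kappa\ge C_2$ and $B\le d^2$.

Let $k$ be the largest power of two not exceeding $d$, and let $N$ be the largest power of two not exceeding $\kappa/C_1$. Then $C_0r_0\le N\le k/(2r_0)$, so $\mathcal G(k,N)$ is defined. Draw this game, and group the nodes as in (15) with $w_i=1$. For $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, give each node of group $p$ the loss and matrix

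$$f_i(x)=\frac{2\mu N}kF_{Z_p}(x')+\frac\mu2\|x''\|^2,\qquad\mathbf L_i=\frac{2\mu N}kA_p^\top A_p\oplus\mu\mathbf I.$$

Regularity of $A_p$ gives
$$\mathbf L_i\preceq4N\mu\mathbf I\preceq\kappa\mu\mathbf I,\qquad\operatorname{tr}\mathbf L_i\le4\mu Nr+\mu d\le5C_0\mu d.$$
By Lemma 1 and (15), the instance satisfies Assumptions 1–3 with probability at least $0.99$.

Player $p$ can compute both $f_i$ and $\mathbf L_i$ from $Z_p$. After fixing its coins, a protocol with private matrices therefore solves the game with probability at least $0.66$.

Since $k>d/2\ge C_2/2$ and $B\le d^2$, the first term in Theorem 2 is at most $0.1$ for large $C_2$. Hence $B\ge I(Z;\Pi\mid X)\ge ckN=\Omega(d\kappa)$. ∎
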